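# A weight-dependent performance bound for a variant of Approximate Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

This note improves the performance bound stated in Thiery and Scherrer (2010) and proved in Scherrer and Thiery (2010). Their algorithm alternates a greedy step with the evaluation step

$$Q_{k+1}\leftarrow T_{\pi_{k+1}}Q_k+\epsilon_{k+1},\qquad T_\pi=\sum_{n}\lambda_n(B_\pi)^n,\qquad \|\epsilon_{k+1}\|_\infty\le\epsilon, \tag{1}$$

and has asymptotic loss at most $2\gamma\epsilon/(1-\gamma)^2$ for all positive weights. The greedy step can attain this loss whatever the weights (Proposition 5). We therefore keep Equation 1 and change only the choice of the policies.

For finite MDPs, with stationary stochastic policies, we obtain the bound $2\gamma C\epsilon/(1-\gamma)$, where $C$ is an explicit function of the weights and of $\gamma$ (Theorem 1). No algorithm that sees the rewards only through polynomially many evaluation steps can guarantee a smaller constant (Theorem 2). The new bound is always smaller than the original one. Its dependence on the horizon, for fixed weights, is as follows (Theorem 3):

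- For all positive weights it is $O(\epsilon/(1-\gamma)^{4/3})$, and the exponent $4/3$ cannot be lowered.
- For positive weights with finite mean it is $O(\epsilon/(1-\gamma))$. For the weights of λ Policy Iteration it equals $2\gamma\epsilon/(1-\gamma)$.
- For a fixed depth $m\ge2$ it equals $2\gamma\epsilon/((1-\gamma)(1-\gamma^m))$, so no such algorithm avoids a quadratic loss.

For less than a factor 2 in the bound, one can output a deterministic policy after a number of iterations independent of the number of states (Theorem 4).

The closest earlier bounds that are linear in the horizon either concern the two extreme depths or modify the evaluation step. Vieillard et al. (2020) treat regularized one-step evaluation and leave the multi-step analysis of their scheme open. We claim no gain in the one-step case. For complete evaluation and known $\epsilon$, the analysis of Weisz et al. (2022) gives the asymptotic bound $4\gamma\epsilon/(1-\gamma)$ with deterministic policies, which is twice the bound of Theorem 1. Scherrer and Lesner (2012) and Lesner and Scherrer (2013) obtain $2\gamma\epsilon/((1-\gamma)(1-\gamma^\ell))$ with policies of period $\ell$. Beyond depth one they must evaluate non-stationary policies, which Equation 1 does not do.

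Throughout, the state space $S$ and the action space $A$ are finite, $0<\gamma<1$, and $\|r\|\le r_{\max}$, where $\|\cdot\|$ is the max norm. Policies are stationary and possibly stochastic unless stated otherwise, and $B_\pi Q=r+\gamma P_\pi Q$. The weights $\lambda_n\ge0$ are indexed by $n\in\{1,2,\dots,\infty\}$ and sum to 1, with $(B_\pi)^\infty Q=Q^\pi$. Their renewal sequence is $u_{-1}=0$, $u_0=1$, $u_j=\sum_{n=1}^j\lambda_nu_{j-n}$. Writing $x^+=\max(x,0)$, we set

$$\beta=\sum_{n<\infty}\lambda_n\gamma^n,\qquad C=\sum_{j\ge0}\gamma^j(u_j-u_{j-1})^+,\qquad W=\max\Big(\|Q_0\|,\ \frac{r_{\max}}{1-\gamma}+\frac{\epsilon}{1-\beta}\Big).$$

**Theorem 1 (Weight-dependent performance bound)**

*Fix any $Q_0$ and a tolerance $0<\delta\le r_{\max}$. Put $\tau=\delta/(1+\log|A|)$, and initialize an auxiliary function $U$ on $S\times A$ to the constant $r_{\max}/(1-\gamma)$. Repeat the following round, in which $k$ is the index of the current iterate.*

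1. *Let $\pi(a|s)\propto\exp(U(s,a)/\tau)$.*
2. *Apply Equation 1 with the policy $\pi$ until the first $L\ge1$ such that $\|Q_{k+L}-Q_k\|\le L\delta$. Let $\bar Q=\frac1L\sum_{i=0}^{L-1}Q_{k+i}$.*
3. *Call the round accepted if $U\le\bar Q+\delta$.*
4. *Set $U\leftarrow U-\alpha(U-\bar Q)^+$, where $\alpha=\tau^2/(\tau^2+\|U-\bar Q\|^2)$.*

*All iterations $k$, except at most $30|S||A|(1+\log|A|)^2(W/\delta)^4$ of them, belong to accepted rounds and satisfy*

$$\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma C}{1-\gamma}(\epsilon+3\delta).$$

*Suppose instead that after each accepted round we halve $\delta$ and $\tau$ and reinitialize $U$. Then the policy $\hat\pi_k$ of the last round accepted by iteration $k$ satisfies*

$$\limsup_{k\to\infty}\|Q^*-Q^{\hat\pi_k}\|\le\frac{2\gamma C}{1-\gamma}\,\epsilon .$$

The rule that chooses the policies uses neither $\epsilon$, nor the weights, nor the transition kernel. Like the original greedy step, it is assumed to be carried out exactly. The transient that we prove is polynomial, whereas that of the greedy algorithm is geometric.

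## Proof

**Notations and outline.** We write:

- $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$, so that $P_\pi Q=P(\pi Q)$.
- $V^\pi$ and $V^*$ for the state values, and $B$ for the optimal Bellman operator.
- $f(z)=\sum_{n<\infty}\lambda_nz^n$ and $g_j=u_j-u_{j-1}$. For $|z|<1$ we have $\sum_j u_jz^j=\frac1{1-f(z)}$ and $g(z):=\sum_j g_jz^j=\frac{1-z}{1-f(z)}$.
- $D=\sum_j\gamma^j|g_j|$ and $\epsilon'=\epsilon+\delta$.
- $\Phi_\tau(U)(s)=\tau\log\sum_ae^{U(s,a)/\tau}$ and $\Phi_0(U)(s)=\max_aU(s,a)$.

Since $g_0=1$, we have $C\ge1$. Since $|x|+x=2x^+$,

$$D+\frac{1-\gamma}{1-\beta}=D+g(\gamma)=2C. \tag{2}$$

The map $\Phi_\tau$ is monotone. For $\pi\propto e^{U/\tau}$ and any $X$,

$$\Phi_0(U)\le\Phi_\tau(U)\le\pi U+\tau\log|A|, \tag{3}$$

$$0\le\Phi_\tau(U+X)-\Phi_\tau(U)-\pi X\le\frac{\|X\|^2}{2\tau}. \tag{4}$$

Equation 3 holds because $\Phi_\tau(U)-\pi U$ is $\tau$ times the entropy of $\pi$. Equation 4 follows from Jensen's inequality and Hoeffding's lemma, applied to $\Phi_\tau(U+X)-\Phi_\tau(U)=\tau\log(\pi e^{X/\tau})$.

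As in Scherrer and Thiery (2010), the loss is split into two terms:

$$\|Q^*-Q^\pi\|\le\gamma\max(V^*-V^\pi)\le\gamma(\max d+\max\sigma), \tag{5}$$

where now $d=V^*-\Phi_0(U)$ and $\sigma=\Phi_0(U)-V^\pi$. We first show that $\bar Q$ has a small Bellman error. This keeps $U$ almost above $Q^*$ and controls $d$. The acceptance test controls $\sigma$. The use of small policy changes goes back to Kakade and Langford (2002). Sidford et al. (2018) use a monotone sequence with a one-sided Bellman inequality, in the opposite direction to ours.

**An upper bound on the Bellman error of $\bar Q$:** From $\|(B_\pi)^nQ\|\le\frac{1-\gamma^n}{1-\gamma}r_{\max}+\gamma^n\|Q\|$ we get $\|Q_{k+1}\|\le(1-\beta)W+\beta\|Q_k\|$. Hence $\|Q_k\|\le W$ for all $k$. Every round therefore ends, with $L\le\lceil2W/\delta\rceil\le3W/\delta$.

The operator $T_\pi$ is affine:

$$T_\pi Q=Q^\pi+f(\gamma P_\pi)(Q-Q^\pi). \tag{6}$$

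Averaging Equation 1 over a round thus gives

$$\bar Q=T_\pi\bar Q+e,\qquad e=\frac1L\sum_{i=1}^L\epsilon_{k+i}-\frac{Q_{k+L}-Q_k}{L}, \tag{7}$$

and $\|e\|\le\epsilon'$ by the choice of $L$. By Equation 6,

$$\begin{aligned}
\bar Q-Q^\pi&=(I-f(\gamma P_\pi))^{-1}e=\sum_{j\ge0}u_j(\gamma P_\pi)^je,\\
\bar Q-B_\pi\bar Q&=(I-\gamma P_\pi)(\bar Q-Q^\pi)=\sum_{j\ge0}g_j(\gamma P_\pi)^je .
\end{aligned}$$

The matrix $P_\pi$ is stochastic, so

$$\|\bar Q-Q^\pi\|\le\frac{\|e\|}{1-\beta},\qquad\|\bar Q-B_\pi\bar Q\|\le D\|e\|. \tag{8}$$

**An upper bound on $d$:** Let $c=D\epsilon'+\delta$. We show by induction that at the start of each round

$$r+\gamma P\Phi_\tau(U)\le U+c. \tag{9}$$

For the initial $U$, the left side is at most $U+\gamma\tau\log|A|\le U+\delta$.

Assume Equation 9 and let $U^\circ=U+\alpha(\bar Q-U)$. We have $0<\alpha\le1$ and $\alpha\|\bar Q-U\|^2\le\tau^2$. Equations 4 and 3 give

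$$\begin{aligned}
\Phi_\tau(U^\circ)&\le\Phi_\tau(U)+\alpha\,\pi(\bar Q-U)+\alpha\tau/2\\
&\le(1-\alpha)\Phi_\tau(U)+\alpha\big(\pi\bar Q+\tau\log|A|+\tau/2\big)\\
&\le(1-\alpha)\Phi_\tau(U)+\alpha(\pi\bar Q+\delta).
\end{aligned}$$

Together with Equations 9 and 8, this yields

$$\begin{aligned}
r+\gamma P\Phi_\tau(U^\circ)&\le(1-\alpha)(U+c)+\alpha(B_\pi\bar Q+\delta)\\
&\le(1-\alpha)(U+c)+\alpha(\bar Q+c)\\
&=U^\circ+c.
\end{aligned}$$

The updated function is $U'=\min(U,U^\circ)$. By monotonicity, $r+\gamma P\Phi_\tau(U')$ lies below both $U+c$ and $U^\circ+c$, hence below $U'+c$. This completes the induction.

Equation 9 implies $BU\le U+c$. Iterating $B$ gives $Q^*\le U+c/(1-\gamma)$, and so

$$\max d\le\frac{D\epsilon'+\delta}{1-\gamma}. \tag{10}$$

**An upper bound on $\sigma$:** In an accepted round, Equation 8, the acceptance test and Equation 3 give in turn

$$V^\pi=\pi Q^\pi\ge\pi\bar Q-\frac{\epsilon'}{1-\beta}\ge\pi U-\delta-\frac{\epsilon'}{1-\beta}\ge\Phi_0(U)-2\delta-\frac{\epsilon'}{1-\beta}. \tag{11}$$

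**An upper bound on the number of rejected rounds:** The entries of $U$ never increase. They stay in $[-W,W]$, because $U'\ge\min(U,\bar Q)$. Thus $\alpha\ge\tau^2/(5W^2)$.

A rejected round lowers some entry of $U$ by more than $\alpha\delta$. There are consequently at most $10|S||A|W^3/(\tau^2\delta)$ such rounds. Each has at most $3W/\delta$ iterations, which gives the count in the theorem.

**Conclusion of the proof.** For an accepted round, insert Equations 10 and 11 into Equation 5, then use Equation 2 and $C\ge1$:

$$\begin{aligned}
\|Q^*-Q^\pi\|&\le\frac{\gamma}{1-\gamma}\Big[\Big(D+\frac{1-\gamma}{1-\beta}\Big)\epsilon'+3\delta\Big]\\
&=\frac{\gamma}{1-\gamma}\big[2C(\epsilon+\delta)+3\delta\big]\\
&\le\frac{2\gamma C}{1-\gamma}(\epsilon+3\delta).
\end{aligned}$$

In the version with halving, the same analysis applies between two reinitializations. Each value of $\delta$ leads to an accepted round in finite time. Hence $\delta\to0$, and the second claim follows. ∎

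**Theorem 2 (Matching lower bound)**

*Fix $\gamma$, the weights, $\epsilon>0$ and $\eta\in(0,1)$. There are a number $b>0$, an action set $A$, and transition kernels on arbitrarily large finite state spaces $S$ with the following property.*

*Consider any randomized algorithm that knows these data and learns about the rewards only through at most $\exp(|S|^b)$ adaptive calls. In each call it chooses a stationary policy $\pi$ and a function $Q$, and receives $T_\pi Q$ with an error of norm at most $\epsilon$. It then outputs a policy $\nu$, which may depend on all past states and actions. For some rewards with $\|r\|\le2C\epsilon$ and some admissible errors,*

$$\mathbb E\|Q^*-Q^\nu\|\ge(1-\eta)\frac{2\gamma C}{1-\gamma}\,\epsilon .$$

On these instances, the algorithm of Theorem 1, with $Q_0=0$ and any fixed $\delta$, reaches an accepted round in $O(|S|)$ calls.

## Proof

**Notations and outline.** Let $\Lambda(z)=1/g(z)=\sum_{i\ge0}\Lambda_iz^i$, where $\Lambda_i=1-\sum_{n\le i}\lambda_n\in[0,1]$. Equation 6 reads

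$$T_\pi Q=\Lambda(\gamma P_\pi)r+f(\gamma P_\pi)Q. \tag{12}$$

We construct rewards for which the first term has norm at most $\epsilon$, unless $\pi$ is correlated with a hidden key. The errors can then erase this term. Hiding a good policy below the error level is a familiar device; see Du et al. (2020).

Put $\xi=\eta/4$. Choose integers $h\ge1$ and $m$ such that

$$\sum_{i<h}\gamma^ig_i^+\ge(1-\xi)C,\qquad m\ge\max\Big(\frac{4D}{\xi(1-\gamma)^2},\ \frac{2h}{\xi}\Big).$$

Let $e_j=\epsilon\operatorname{sign}(g_j)$ for $0\le j<h$, and $e_j=-\epsilon$ for $j\ge h$. Define $\rho_j=\sum_{i\ge0}\gamma^ig_ie_{j+i}$. Then $|\rho_j|\le D\epsilon$, and $\rho_j=\rho_h$ for $j\ge h$. Moreover,

$$\sum_{i\ge0}\gamma^i\Lambda_i\rho_{j+i}=e_j,\qquad \rho_0-\rho_h=2\epsilon\sum_{i<h}\gamma^ig_i^+\ge2(1-\xi)C\epsilon, \tag{13}$$

where the first identity expresses $\Lambda(z)g(z)=1$.

**The decision process:** There are $m$ actions and $N$ labels. At each step a new label is drawn uniformly, and then an action is chosen. The state records the current label and the previous $h-1$ label-action pairs, so $|S|=N^hm^{h-1}$. A state-action pair is thus a list $(x_i,a_i)_{0\le i<h}$, where $i$ counts steps into the past.

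A key $\theta$ is a map from labels to actions. We call $(x,a)$ a *hit* if $a=\theta(x)$. The *age* of a state-action pair is the least $i$ such that $(x_i,a_i)$ is a hit, or $h$ if there is none. The reward is $r=(1-\xi)\rho_{\text{age}}$. The transitions do not depend on $\theta$.

**An upper bound on the visible reward:** Call $\pi$ *blind* if, from every state-action pair, its next step is a hit with probability at most $2/m$.

Start such a policy from a pair of age $j$. With probability at least $1-2i/m$, the next $i$ steps contain no hit, and the reward at step $i$ is then $(1-\xi)\rho_{j+i}$. By Equation 13,

$$\|\Lambda(\gamma P_\pi)r\|\le(1-\xi)\Big(\epsilon+\sum_{i\ge0}\gamma^i\,\frac{2i}{m}\,2D\epsilon\Big)\le(1-\xi)(1+\xi)\epsilon\le\epsilon .$$

By Equation 12, it is therefore admissible to answer $f(\gamma P_\pi)Q$ whenever $\pi$ is blind. We do so, and answer all other calls exactly.

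**An upper bound on the probability of a call that is not blind:** Draw $\theta$ uniformly at random. Fix a policy and a state-action pair. The probability of a hit at the next step is an average of $N$ independent variables, one per label, each in $[0,1]$ and of mean $1/m$. By Hoeffding's inequality, it exceeds $2/m$ with probability at most $e^{-2N/m^2}$.

Consider the reference run in which the algorithm uses the same internal randomness but always receives $f(\gamma P_\pi)Q$. This is its run for zero rewards and zero errors. Its calls and its output $\nu_0$ are independent of $\theta$. If all of its calls are blind, the actual run coincides with it.

Take $b=1/(2h)$, so that $|S|^b\le\sqrt{Nm}$. A union bound over calls and state-action pairs gives, for all large $N$,

$$\Pr(\nu\ne\nu_0)\le e^{\sqrt{Nm}}(Nm)^he^{-2N/m^2}\le\xi/2. \tag{14}$$

**Conclusion of the proof.** Fix an initial state-action pair. The policy that always hits earns $(1-\xi)\rho_0$ at every later step. The trajectory of $\nu_0$ is independent of $\theta$, so at each step its age is below $h$ with probability at most $h/m$. By Equation 13 and $D\le2C$,

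$$\mathbb E\|Q^*-Q^{\nu_0}\|\ge\frac{\gamma(1-\xi)}{1-\gamma}\Big(\rho_0-\rho_h-\frac{2D\epsilon h}{m}\Big)\ge(1-3\xi)\frac{2\gamma C\epsilon}{1-\gamma}.$$

No policy has a loss above $4\gamma C\epsilon/(1-\gamma)$. Equation 14 then gives the same lower bound for $\nu$, with $1-4\xi=1-\eta$ in place of $1-3\xi$. This holds on average over $\theta$, hence for some $\theta$. ∎

Some limit on the number of calls is needed in Theorem 2. By Equation 8, one can estimate the values of all $|A|^{|S|}$ deterministic policies within $\epsilon'/(1-\beta)$. Choose the policy whose estimate is closest in max norm to the pointwise maximum of all the estimates. Comparing it with an optimal policy bounds its loss by $4\gamma\epsilon'/(1-\beta)$, which can be smaller than the bound of Theorem 1.

**Theorem 3 (Dependence on the weights)**

*(a) For all weights, $1\le C\le1/(1-\gamma^2)$. The asymptotic bound of Theorem 1 thus improves on the original one by a factor of at least $1+\gamma$.*

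*(b) If $\lambda_n=(1-\lambda)\lambda^{n-1}$ with $0\le\lambda<1$, or if $\lambda_\infty=1$, then $C=1$.*

*(c) If all finite depths of positive weight are multiples of some $m\ge2$, then $C=1/(1-\beta)$.*

*(d) If $\lambda_1>0$ and $\mu=\sum_nn\lambda_n\in[1,\infty]$, then*

$$\frac{2\gamma C}{1-\gamma}\le\min\Big(\frac{2\gamma\mu}{\lambda_1(1-\gamma)},\ \frac{6\gamma}{\lambda_1^{2/3}(1-\gamma)^{4/3}}\Big).$$

*(e) There are weights, with $\lambda_\infty=0$ and $\lambda_n>0$ for all finite $n$, such that*

$$\limsup_{\gamma\to1}\frac{\log C}{\log\frac1{1-\gamma}}=\frac13 .$$

## Proof

**Notations and outline.** Let $X$ be the random set of finite partial sums, including 0, of independent variables with law $(\lambda_n)$. Then $u_j=\Pr(j\in X)\in[0,1]$. In this proof $\pi$ denotes the usual constant.

The variation of renewal sequences is a classical subject. Its finiteness for aperiodic laws of finite mean goes back to Erdős, Feller and Pollard (1949), and Gomilko and Tomilov (2017) discuss the general question. Our tools, coupling (Lindvall, 1992) and smoothing by unit steps, are standard. They give two bounds on $C$, one decreasing and one increasing in $\beta$, which we then combine.

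**The first three claims:** Since $u_j\in[0,1]$, we have $g_{2i}^++g_{2i+1}^+\le1$ for every $i\ge0$. This proves (a). In case (b), $u_j$ is constant for $j\ge1$, so only $g_0$ is positive. In case (c), $u_j>0$ implies $u_{j-1}=0$, so $C=\sum_j\gamma^ju_j=1/(1-\beta)$.

**A first upper bound on $C$:** Let $Y$ be an independent copy of $X$. Let $R$ be the least positive element of $X\cap Y$, with $R=\infty$ if there is none. Put $w_j=\Pr(j\in X,\ R>j)$.

Condition on the event $1\in Y$, which has probability $\lambda_1$. For $j\ge1$, the events $j\in X$ and $j\in Y$ then have probabilities $u_j$ and $u_{j-1}$. Their intersections with $\{R\le j\}$ have equal probabilities, because both sets start afresh at $R$. Hence $g_j^+\le w_j/\lambda_1$. This also holds for $j=0$.

Decomposing the event $j\in X$ according to the last common point of $X$ and $Y$ in $[0,j]$ gives $u_j=\sum_{i=0}^ju_i^2w_{j-i}$. By the Cauchy–Schwarz inequality, $\sum_j\gamma^ju_j^2\ge(1-\gamma)(\sum_j\gamma^ju_j)^2$. Therefore

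$$C\le\frac1{\lambda_1}\sum_j\gamma^jw_j=\frac1{\lambda_1}\,\frac{\sum_j\gamma^ju_j}{\sum_j\gamma^ju_j^2}\le\frac{1-\beta}{\lambda_1(1-\gamma)}. \tag{15}$$

**A second upper bound on $C$:** Let $\ell=\lambda_1/2$ and $q=\gamma\ell\le1/2$. The series $\phi(z)=f(z)-\ell z$ has nonnegative coefficients, and

$$g(z)=\sum_{k\ge0}\phi(z)^k\,\frac{1-z}{(1-\ell z)^{k+1}}.$$

Let $a_{k,j}$ be the coefficient of $z^j$ in the last fraction. Since $\phi(\gamma)=\beta-q$, we obtain

$$C\le\sum_{k\ge0}(\beta-q)^k\sum_j\gamma^ja_{k,j}^+.$$

For $k=0$ the inner sum is 1. For $k\ge1$,

$$a_{k,j}=\binom{j+k}{k}\ell^j\Big(1-\frac{j}{\ell(j+k)}\Big).$$

Let $J$ have the negative binomial law $\Pr(J=j)=\binom{j+k}{k}q^j(1-q)^{k+1}$. The variable $Z=(1-q)J$ has mean and variance $(k+1)q$. Thus

$$\mathbb E(qk-Z)^+\le\tfrac12\mathbb E|Z-\mathbb EZ|\le\tfrac12\sqrt{(k+1)q}\le\sqrt{kq/2},$$

and it follows that

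$$\begin{aligned}
(1-q)^{k+1}\sum_j\gamma^ja_{k,j}^+&=\mathbb E\Big(1-\gamma+\gamma\,\frac{qk-Z}{q(J+k)}\Big)^+\\
&\le1-\gamma+\frac{\gamma}{\sqrt{2qk}}\\
&\le1-\gamma+\frac1{\sqrt{\lambda_1k}}.
\end{aligned}$$

Put $\omega=(\beta-q)/(1-q)$, so that $1-\omega=(1-\beta)/(1-q)$. We have

$$\sum_{k\ge1}\frac{\omega^k}{\sqrt k}\le\int_0^\infty\frac{e^{-(1-\omega)t}}{\sqrt t}\,dt=\sqrt{\frac{\pi}{1-\omega}}.$$

Summing over $k$ and using $\beta\le\gamma$ gives

$$C\le1+\frac{1-\gamma}{1-\beta}+\sqrt{\frac{2\pi}{\lambda_1(1-\beta)}}\le\frac5{\sqrt{\lambda_1(1-\beta)}}. \tag{16}$$

**A lower bound on $C$:** We work in the set of probability vectors on the positive integers, which is complete for the $\ell^1$ distance. For $N\ge2$, let $O_N$ consist of the vectors such that $\lambda_1,\dots,\lambda_N>0$ and

$$|g(z)|>(1-|z|)^{1/N-1/3}\quad\text{for some }z\text{ with }1-1/N<|z|<1.$$

This set is open, since $g(z)$ is continuous in the weights for fixed $z$.

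To see that it is dense, take finitely supported weights whose first $N$ entries are positive. Such weights are dense. Let $f_0$ be their generating function and $\mu_0$ their mean. Fix a small $p>0$, and for large integers $m$ set

$$f(z)=(1-p)f_0(z)+pz^m,\qquad t=\frac{2\pi p}{(1-p)\mu_0+pm}.$$

Then $t\sim2\pi/m$, $mt-2\pi=O(1/m)$, and $(1-p)\mu_0t+p(mt-2\pi)=0$. The first-order terms of $f(e^{\mathrm it})$ cancel, leaving $f(e^{\mathrm it})=1+O(m^{-2})$.

Let $z=(1-m^{-3})e^{\mathrm it}$. Since $|f'|\le m$ on the closed unit disc, $|1-f(z)|=O(m^{-2})$. On the other hand, $|1-z|\ge|z|\sin t$. So $|g(z)|$ is at least a positive constant times $m=(1-|z|)^{-1/3}$. For large $m$ the new weights belong to $O_N$, and they lie within $2p$ of the old ones.

By Baire's theorem, some vector belongs to every $O_N$. All its weights are positive. Since $2C\ge D\ge|g(z)|$ when $\gamma=|z|$, the limit superior in (e) is at least $1/3$ for this vector.

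**Conclusion of the proof.** The inequality $1-\gamma^n\le n(1-\gamma)$ gives $(1-\beta)/(1-\gamma)\le\mu$, so Equation 15 proves the first bound in (d). Multiplying Equation 15 by the square of Equation 16 yields

$$C^3\le\frac{25}{\lambda_1^2(1-\gamma)}.$$

This proves the second bound in (d) and the remaining inequality in (e). ∎

The next variant is the Politex scheme (Abbasi-Yadkori et al., 2019; see also Even-Dar et al., 2009), applied to the averages $\bar Q$ and followed by one greedy step. It still evaluates stochastic policies.

**Theorem 4 (Deterministic output)**

*Let $Z_0=0$. In round $j\ge1$, apply Equation 1 exactly $L=\lceil\sqrt j\,\rceil$ times with the policy $\pi^{(j)}\propto\exp(Z_{j-1}/\sqrt j)$. Form the average $\bar Q_j$ as in Theorem 1, and set $Z_j=Z_{j-1}+\bar Q_j$. With $D=2C-\frac{1-\gamma}{1-\beta}$, every policy $\hat\pi$ that is greedy with respect to $Z_J$, $J\ge1$, satisfies*

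$$\|Q^*-Q^{\hat\pi}\|\le\frac{2\gamma}{1-\gamma}\Big(D\epsilon+\frac{4DW+W^2+\log|A|}{\sqrt J}\Big).$$

## Proof

**An upper bound on the Bellman error of $U=Z_J/J$:** The derivative of $\Phi_\tau$ with respect to $\tau$ is an entropy, so it lies in $[0,\log|A|]$. With Equation 4, this gives

$$0\le\Phi_{\sqrt j}(Z_j)-\Phi_{\sqrt{j-1}}(Z_{j-1})-\pi^{(j)}\bar Q_j\le\frac{W^2}{2\sqrt j}+(\sqrt j-\sqrt{j-1})\log|A|.$$

Sum over $j\le J$ and use $0\le\Phi_{\sqrt J}-\Phi_0\le\sqrt J\log|A|$. We get

$$\Big\|\Phi_0(U)-\frac1J\sum_{j\le J}\pi^{(j)}\bar Q_j\Big\|\le\frac{W^2+\log|A|}{\sqrt J}.$$

Equations 7 and 8 give $\|\bar Q_j-r-\gamma P(\pi^{(j)}\bar Q_j)\|\le D(\epsilon+2W/\sqrt j)$. Averaging over $j$,

$$\|U-BU\|\le c:=D\epsilon+\frac{4DW+W^2+\log|A|}{\sqrt J}.$$

**Conclusion of the proof.** We finish with the argument of Williams and Baird (1993). Since $B_{\hat\pi}U=BU$, both $Q^*$ and $Q^{\hat\pi}$ lie within $c/(1-\gamma)$ of $U$. Hence $V^*$ and $V^{\hat\pi}$ lie within $c/(1-\gamma)$ of $\Phi_0(U)=\hat\pi U$, and Equation 5 gives the result. ∎

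Finally, we check that the greedy step had to be changed. Lesner and Scherrer (2013) proved this for every fixed depth, using an infinite chain. Two states suffice for arbitrary weights.

**Proposition 5 (Loss of the greedy step)**

*For all weights, there are an MDP with two states and two actions, an initialization, admissible errors and a choice of greedy policies such that $\|Q^*-Q^{\pi_k}\|=2\gamma\epsilon/(1-\gamma)^2$ for every $k\ge1$.*

## Proof

Let $S=A=\{0,1\}$ and $c=2\epsilon/(1-\gamma)$. Action $a$ leads to state $a$, with reward $-c$ if $a=s$ and 0 otherwise. Thus $V^*=0$.

Suppose that $Q_k(s,a)=r(s,a)+\psi(a)$ with $\psi(x)-\psi(y)=c$, where $\{x,y\}=\{0,1\}$. We choose $Q_0$ of this form. The policy $\pi$ that always plays $x$ is then greedy.

For any $\psi$, the operator $B_\pi$ maps $r+\psi$ to a function $r+\psi'$ with $\psi'(y)-\psi'(x)=\gamma c$. The same is therefore true of $T_\pi$. Adding the error $+\epsilon$ on action $y$ and $-\epsilon$ on action $x$ raises this difference to $\gamma c+2\epsilon=c$. So $Q_{k+1}$ has the assumed form, with $x$ and $y$ exchanged.

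At every iteration, $\max(V^*-V^\pi)=c/(1-\gamma)$, attained at $x$. The loss is thus $\gamma c/(1-\gamma)=2\gamma\epsilon/(1-\gamma)^2$. ∎
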